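\documentclass[letterpaper]{scrartcl}
\usepackage[total={16.2cm, 23.5cm}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=green!50!black,linkcolor=red!60!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{argmax}

\newcommand{\instance}[3]{%
\begin{tikzpicture}[yscale=0.47,xscale=0.9]
\foreach \i/\x/\y/\w/\col in {1/0/0/2/blue!10, 2/0/1/2/blue!10, 3/0/2/1/#1, 4/1/2/1/#1,
  5/2/0/1/blue!10, 6/2/1/1/blue!10, 7/2/2/1/#2, 8/3/0/1/blue!10, 9/3/1/1/blue!10, 10/3/2/1/#2}{
  \draw[fill=\col] (\x,\y) rectangle (\x+\w,\y+1);
  \node at (\x+0.5*\w,\y+0.45) {$c_{\i}$};}
\foreach \i in {1,...,4} \node at (\i-0.5,-0.6) {$v_{\i}$};
\node at (2,-2) {#3};
\end{tikzpicture}}

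\begin{document}
\title{A Short Proof of the Limits of Welfarism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An approval-based committee rule is welfarist if it returns all committees of size $k$ that maximize some function of the voters' utilities. Peters and Skowron proved that every such rule sometimes returns a committee outside the core. We prove this theorem in a few lines, using one instance with four voters, ten candidates, and eight seats. Like the original proof, ours allows an arbitrary objective function. The same instance gives their impossibility theorems for laminar proportionality and for priceability, the latter without the assumption of Pareto-optimality, as they conjectured.

The impossibility for the core extends to every $k \ge 8$, which is best possible by a result of Peters. Using larger instances, we also show that for $\lambda<2$ no welfarist rule guarantees a factor-$\lambda$ approximation to the core, measured in utility. Thus the factor 2 achieved by Proportional Approval Voting is optimal among welfarist rules.
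\end{abstract}

\section{Introduction}

In 1895, Thiele proposed to elect a parliament by optimization: count how many of the elected candidates each voter approves, and maximize a suitable function of these numbers. His rule, Proportional Approval Voting (PAV), has strong proportionality guarantees, but it can elect a committee that a group of voters would rather abandon, taking their share of the seats with them. In other words, it fails the \emph{core} \citep{aziz2017}. One might hope to repair this with a better objective function. \citet{ps2020} proved that no function works: every \emph{welfarist} rule fails the core.

We now know that the core is never empty. The rule of \citet{bgp2026} that establishes this optimizes over committees together with voter payments, and the theorem of Peters and Skowron explains why utilities alone would not have been enough. Its proof is intricate, however. It has 16 voters, 54 candidates, and 48 seats, and it distinguishes cases by parity and by the way the voters of one profile are matched to those of another. We know of no simpler proof in the literature. This paper gives one.

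\subsection*{An example}

Four voters elect $k=8$ out of ten candidates. In the diagram, a voter approves the three candidates drawn above her, and elected candidates are shaded.
\[
\instance{blue!10}{white}{(a) a committee in the core}
\qquad\qquad
\instance{white}{blue!10}{(b) the committee $W^*$}
\]
Each voter is entitled to two seats. Together, $v_1$ and $v_2$ are entitled to four, which is enough for all the candidates they approve. So $W^*$, which gives each of them only two representatives, is not in the core.

Two candidates must be left out. We will see that in every core committee, this costs two different voters one representative each. There are six possible pairs of unlucky voters, and a welfarist rule ranks these six outcomes without looking at the ballots. We take the pair that the rule is most willing to disappoint, and we hand them the ballots of $v_1$ and $v_2$. The rule then likes $W^*$ at least as much as every committee in the core. This is the whole argument.

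\subsection*{Earlier work}

\paragraph{Impossibility theorems.}
\citet[Theorems 2, 4, and 10]{ps2020} show that welfarism conflicts with laminar proportionality, with priceability, and with the core, using a separate construction for each. The strategy of comparing welfare vectors that are attainable in several profiles is theirs, and so is the use of a cohesive group placed next to isolated voters. For priceability, they assume that the rule is Pareto-optimal, and they conjecture that this is unnecessary. The statement appears without the assumption in the book of \citet{ls2023}, but we are not aware of an earlier proof in that generality. \citet[Proposition D.12]{gy2026} extend the theorem to approximate priceability, again for Pareto-optimal rules. \citet{baychkov2026} shows that a variant of PAV with variable committee size has priceable and laminar proportional completions.

\paragraph{Small counterexamples for PAV.}
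Our instance is a modification of Example 4.3 of \citet{peters2025}, which shows that PAV fails the core for $k=8$. That example has the same committee $W^*$ and the same blocking coalition, but $v_3$ and $v_4$ both approve all of $c_5,\dots,c_{10}$. Our first three voters also appear in his Footnote~2, where PAV fails laminar proportionality for $k=6$. What we add is the observation that, with the ballots above, the six outcomes are attainable whichever voters form the cohesive pair. This turns an example against one rule into an example against all welfarist rules.

\subsection*{Summary of our main results}

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
& \multicolumn{2}{c}{\citet{ps2020}} & This paper \\
& voters, seats & extra assumption & voters, seats \\
\midrule
laminar proportionality & 8, 20 & none & 4, 8 \\
priceability & 12, 57 & Pareto-optimality & 4, 8 \\
core & 16, 48 & none & 4, 8 \\
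\bottomrule
\end{tabular}
\caption{Sizes of the instances in the three impossibility proofs. Our proofs make no extra assumption.}
\label{tab:summary}
\end{table}

Our main result is the short proof that every welfarist rule fails the core. It consists of Lemma~\ref{lem:main} and Theorem~\ref{thm:core}, which can be read on their own. The same instance handles laminar proportionality (Theorem~\ref{thm:laminar}) and priceability (Theorem~\ref{thm:price}); see Table~\ref{tab:summary}.

We then strengthen the theorem about the core in two ways. It holds for each committee size $k\ge 8$ (Proposition~\ref{prop:k}). It also holds for the $\lambda$-core whenever $\lambda<2$, on instances whose size depends on $\lambda$ (Theorem~\ref{thm:approx}). The second result answers a question from the conclusion of \citet{ps2020}. None of our proofs relies on an earlier result; we cite two theorems about PAV only to show that these bounds are tight.

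\section{The Model and Welfarist Rules}

\subsection{Elections and rules}

An \emph{instance} $(P,k)$ consists of a profile $P=(A_1,\dots,A_n)$ and a committee size $k$. Here $A_i$ is the set of candidates approved by voter $i\in N=\{1,\dots,n\}$, taken from a finite set $C$ with $|C|\ge k$. The voters approving a candidate are its \emph{supporters}. In this paper, a \emph{committee} is a set $W\subseteq C$ of size $k$. The members of $A_i\cap W$ are the \emph{representatives} of voter $i$, and the \emph{welfare vector} of $W$ is $w_P(W)=(|A_1\cap W|,\dots,|A_n\cap W|)$.

A \emph{rule} $f$ assigns to each instance a non-empty set of \emph{winning} committees. It satisfies an axiom if all winning committees do, on all instances. This convention and the definitions below are those of \citet{ps2020}.

\begin{definition}
A rule $f$ is \emph{welfarist} if there are real-valued functions $g_1,g_2,\dots$ on welfare vectors such that, on all instances,
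\[ f(P,k)=\argmax_{W\subseteq C,\ |W|=k} g_k(w_P(W)). \]
\end{definition}

The functions $g_k$ need not be symmetric or monotone. PAV is the welfarist rule with $g_k(u)=\sum_{i}\sum_{j=1}^{u_i}1/j$.

\subsection{Paired instances}

A \emph{paired instance} has $k=8$, candidates $c_1,\dots,c_{10}$, and voters $1,2,3,4$, who are given the names $v_1,v_2,v_3,v_4$ \emph{in any order}. The ballots are
\[
v_1\colon \{c_1,c_2,c_3\},\qquad
v_2\colon \{c_1,c_2,c_4\},\qquad
v_3\colon \{c_5,c_6,c_7\},\qquad
v_4\colon \{c_8,c_9,c_{10}\}.
\]
We write $W^*=C\setminus\{c_3,c_4\}$, and we consider two conditions on a committee:
\begin{itemize}
\item[(A)] every voter has at least two representatives;
\item[(B)] $v_1$ or $v_2$ has three representatives.
\end{itemize}

\begin{lemma}\label{lem:main}
Let $g$ be any real-valued function on welfare vectors. There is a paired instance in which some committee maximizing $g$ violates \textup{(A)} or \textup{(B)}.
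\end{lemma}

\begin{proof}
Let $U$ be the set of the six rearrangements of $(2,2,3,3)$, and let $u$ maximize $g$ over $U$. Give the names $v_1,v_2$ to the two voters with $u_i=2$. In the resulting paired instance, $W^*$ has welfare vector $u$ and violates (B).

Let $W$ be a committee maximizing $g$. We are done unless $W$ satisfies (A) and (B). In that case $c_1,c_2\in W$ by (B), so each of the two candidates outside $W$ has exactly one supporter. By (A), these two supporters are different. Hence the welfare vector of $W$ lies in $U$, and its value is at most $g(u)$. So $W^*$ maximizes $g$ as well.
\end{proof}

\section{Laminar Proportionality}

Laminar instances are built recursively, and the axiom asks that the committee be built along with them. Below, the candidates of a profile are those who appear on its ballots.

\begin{definition}
The \emph{laminar} instances are those generated by the following steps. A committee is \emph{laminar proportional} if it meets the stated requirement for every step that yields the instance.
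\begin{itemize}
\item[(i)] If all ballots of $P$ are equal and have size at least $k$, then $(P,k)$ is laminar. The committee must be a subset of the common ballot.
\item[(ii)] If $(P,k)$ is laminar and its ballots are not all equal, we may add a new candidate $c$ to every ballot and increase $k$ by one. The committee must consist of $c$ and a laminar proportional committee for $(P,k)$.
\item[(iii)] If $(P_1,k_1)$ and $(P_2,k_2)$ are laminar, have disjoint candidate sets, and have the same number of seats per voter, we may concatenate the profiles and take $k=k_1+k_2$. The committee must be a union of laminar proportional committees for the two parts.
\end{itemize}
\end{definition}

For this axiom, two paired instances suffice.

\begin{theorem}\label{thm:laminar}
Every welfarist rule fails laminar proportionality on some instance with four voters and $k=8$.
\end{theorem}

\begin{proof}
Consider the paired instance with $(v_1,v_2,v_3,v_4)=(1,2,3,4)$. Start from the one-seat instances in which $v_1$ approves $c_3$ and $v_2$ approves $c_4$. Join them by (iii), and add $c_1$ and $c_2$ by (ii). This gives two voters and four seats. By (iii), we can attach $v_3$ and $v_4$ with two seats each. So the instance is laminar, and its laminar proportional committees have welfare vector $(3,3,2,2)$.

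A laminar proportional welfarist rule must therefore reject $W^*$, which gives $g_8(3,3,2,2)>g_8(2,2,3,3)$. The paired instance with $(v_1,v_2,v_3,v_4)=(3,4,1,2)$ gives the opposite inequality, a contradiction.
\end{proof}

\section{Price Systems}

Priceability asks for a committee that the voters could have bought with equal budgets.

\begin{definition}
A committee $W$ is \emph{priceable} if there are a price $p>0$ and non-negative payments from voters to their representatives such that
\begin{itemize}
\item[(i)] each voter spends at most one dollar, and keeps the rest of that dollar;
\item[(ii)] each member of $W$ receives exactly $p$;
\item[(iii)] for each $c\notin W$, the supporters of $c$ keep at most $p$ in total.
\end{itemize}
\end{definition}

We verify (A) and (B) by counting money, much as \citet[Proposition 1]{ps2020} do for proportional justified representation. Pareto-optimality plays no role.

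\begin{theorem}\label{thm:price}
Every welfarist rule returns a committee that is not priceable on some instance with four voters and $k=8$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main}, it is enough to show that in a paired instance, a committee $W$ that is priceable with price $p$ satisfies (A) and (B).

Suppose it does not. If (A) fails for voter $v$, let $S=\{v\}$, and let $T$ consist of two candidates she approves, including her representative if she has one. If (B) fails, let $S=\{v_1,v_2\}$ and $T=\{c_1,c_2,c_3,c_4\}$. In both cases $|T|=2|S|$, all representatives of voters in $S$ lie in $T$, and each voter in $S$ approves a candidate in $T\setminus W$.

The voters in $S$ thus spend at most $p\,|T\cap W|$ and keep at most $p\,|T\setminus W|$. So $|S|\le p\,|T|$, that is, $p\ge 1/2$. Since four dollars must pay for eight candidates, $p=1/2$ and nobody keeps anything. But then $|S|\le p\,|T\cap W|<p\,|T|=|S|$, a contradiction.
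\end{proof}

\section{The Core}

A non-empty group $S\subseteq N$ is entitled to $k|S|/n$ seats. It \emph{blocks} a committee $W$ with a set $T\subseteq C$ if $|T|\le k|S|/n$ and $|A_i\cap T|>|A_i\cap W|$ for all $i\in S$. The \emph{core} consists of the committees that no group blocks.

\subsection{No welfarist rule satisfies the core}

\begin{theorem}\label{thm:core}
Every welfarist rule returns a committee outside the core on some instance with four voters, ten candidates, and $k=8$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main}, in some paired instance a winning committee violates (A) or (B). If it violates (A), a voter with at most one representative blocks it with two candidates she approves. If it violates (B), then $\{v_1,v_2\}$ blocks it with $\{c_1,c_2,c_3,c_4\}$.
\end{proof}

\subsection{Other committee sizes}

Eight seats are needed: \citet[Theorem 4.1]{peters2025} shows, with computer assistance, that for $k\le 7$ every committee returned by PAV is in the core. From eight seats on, the impossibility always holds.

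\begin{proposition}\label{prop:k}
For each $k\ge 8$, every welfarist rule returns a committee outside the core on some instance with committee size $k$.
\end{proposition}

\begin{proof}
Suppose that all committees maximizing $g_k$ are in the core, and put
\[ g(u_1,u_2,u_3,u_4)=g_k(u_1,u_1,u_2,u_2,u_3,u_3,u_4,u_4,1,\dots,1), \]
with $k-8$ trailing ones. Lemma~\ref{lem:main} gives a paired instance and a committee $W$ that maximizes $g$ and violates (A) or (B). Replace each voter by two copies, and add $k-8$ voters, each approving only one new candidate of her own. Let $D$ be the set of new candidates, and let the committee size be $k$.

Each voter is now entitled to one seat, so every winning committee contains $D$. Among the committees containing $D$, the committee $W\cup D$ maximizes $g_k$, so it wins. The two copies of a voter are together entitled to two seats. Hence the copies of the group that blocks $W$ in the proof of Theorem~\ref{thm:core} block $W\cup D$, a contradiction.
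\end{proof}

\subsection{Approximations to the core}

Let $\lambda\ge 1$. A committee $W$ is in the \emph{$\lambda$-core} if there is no non-empty group $S$ with a set $T$ such that $|T|\le k|S|/n$ and $|A_i\cap T|>\max(\lambda\,|A_i\cap W|,1)$ for all $i\in S$.

\citet[Theorems 5 and 6]{ps2020} show that PAV satisfies the $2$-core, and that no rule obeying the Pigou--Dalton principle achieves a smaller factor. They ask whether the same lower bound applies to welfarist rules. It does. As in Lemma~\ref{lem:main}, we first pick the rule's favorite vector from a suitable set, and only then write down the ballots. The blocking group has the shape used in their Theorem~5.

\begin{theorem}\label{thm:approx}
For each $\lambda\in[1,2)$, every welfarist rule returns a committee outside the $\lambda$-core on some instance.
\end{theorem}

\begin{proof}
Fix an integer $q\ge 2$ with $\lambda<2-1/q$. Let $n=2q^3$ and $k=qn$, so that each voter is entitled to $q$ seats. Let
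\[ U=\Big\{u\in\mathbb Z^n : u_i\ge 1\text{ for all }i,\ \text{ and }\ k\le \textstyle\sum_i u_i\le k+q^2\Big\}. \]
This set is finite and non-empty, and all entries are at most $k$ because $n-1\ge q^2$. Let $u$ maximize $g_k$ over $U$.

There are a value $t\in\{1,\dots,q\}$ and a group $S$ of $q$ voters with $u_i=t$ for all $i\in S$. Otherwise at most $q(q-1)$ voters would have $u_i\le q$, and we would get $\sum_i u_i\ge (q+1)n-q^2(q-1)>k+q^2$. Put $r=q^2-t(q-1)$, so that $q\le r\le q^2$, and choose $r$ disjoint pairs of voters outside $S$. This is possible because $n\ge q+2q^2$. Our profile has
\begin{itemize}
\item $t$ \emph{common} candidates, approved exactly by $S$;
\item one \emph{pair} candidate for each chosen pair, approved exactly by that pair;
\item $k$ \emph{private} candidates for each voter, approved only by her.
\end{itemize}
For a set $X$ of candidates with $x$ common and $y$ pair candidates, we have
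\begin{equation}\label{eq:total}
\sum_{i\in N}|A_i\cap X|=|X|+x(q-1)+y, \qquad\text{where}\quad 0\le x(q-1)+y\le q^2.
\end{equation}

First, some committee has welfare vector $u$. Since $r\ge q$, the expression $x(q-1)+y$ takes every integer value from $0$ to $q^2$ as $x$ ranges over $0,\dots,t$ and $y$ over $0,\dots,r$. Select $x$ common and $y$ pair candidates with $x(q-1)+y=\sum_i u_i-k$. No voter $i$ approves more than $u_i$ of them, so we can add private candidates until the welfare vector is exactly $u$. By \eqref{eq:total}, the resulting set $W_u$ has size $k$.

Now suppose that all winning committees are in the $\lambda$-core, and let $W$ be one of them. Every voter has a representative in $W$, since she could otherwise deviate to two of her private candidates. Together with \eqref{eq:total}, this gives $w_P(W)\in U$. By the choice of $u$, the committee $W_u$ wins as well.

Finally, let $T$ consist of the $t$ common candidates and $q-1$ private candidates of each voter in $S$. Then $|T|=t+q(q-1)\le q^2=k|S|/n$. Each voter in $S$ has $t$ representatives in $W_u$, while the number of candidates she approves in $T$ is
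\[ t+q-1\ \ge\ (2-1/q)\,t\ >\ \lambda t\ \ge\ 1. \]
So $W_u$ is not in the $\lambda$-core, a contradiction.
\end{proof}

\section{Conclusion}

The conflicts between welfarism and the three axioms can all be seen in one election with four voters. A welfare vector records which voters lose a representative. It does not record whether those voters agree with each other, and this is what each axiom needs to know.

For the core, PAV is optimal among welfarist rules in two respects: no such rule guarantees the core for a committee size at which PAV does not, and none has a better worst-case approximation factor. Two quantitative questions remain. What is the smallest committee size at which welfarism conflicts with priceability, or with laminar proportionality? And what is the best factor that a welfarist rule can achieve for a given $k$? The proof of Theorem~\ref{thm:approx} needs $2q^4$ seats to rule out all factors below $2-1/q$, and we have not tried to optimize this.

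\end{document}
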